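# A Short Convergence Proof for Differentiable Distributionally Robust Optimization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-focused learning trains a predictor through the optimization problem that uses its output. For mixed-integer distributionally robust optimization (DRO), Ma, Ning, and Du (2024) smooth the integer decision by an energy-based surrogate. Their main theorem states that the surrogate value function epi-converges to the true one and that limits of its minimizers are optimal. Their proof exhausts the covariate space by sets on which the best integer decision has a locally uniform margin. In this paper, we prove the full theorem without this construction. For each sample, the error is a finite sum in which every term tends to zero, and the only result we quote is the dominated convergence theorem. As an application, we extend the theorem to unbounded losses and to ties between decisions of equal loss.

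## 1. Introduction

In many decision problems, a learning model predicts the input of an optimization problem, and the resulting decision is evaluated once the uncertainty is revealed. Decision-focused learning trains the model on this final loss (Elmachtoub & Grigas, 2022). Integer decisions obstruct gradient-based training, because they jump as the prediction varies.

Ma et al. (2024) address this difficulty for DRO layers by drawing the integer decision from a Gibbs distribution with temperature $\lambda$. Their Theorem 4.13 justifies the method: as $\lambda\to0$, the smoothed learning problem epi-converges to the original one.

Epi-convergence requires the model parameter to move while the temperature falls. The original proof controls this joint limit uniformly over sets of covariates of probability close to one. However, uniformity in the covariate is unnecessary. The joint limit can be taken for one sample at a time and then integrated.

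This paper makes two contributions.

- We prove both assertions of Theorem 4.13 of Ma et al. (2024) under its original hypotheses. The proof (Appendix B.1) uses no margin sets, no splitting of the expectation, and no theorem of variational analysis.
- We show that the same proof allows an integrable envelope in place of a bounded loss, and allows ties that do not affect the loss.

## 2. Related Literature

We discuss work on smoothing discrete decisions and then the origin of our tools.

**Smoothed optimization layers.** Berthet et al. (2020) smoothed linear optimization by random perturbation and showed that a unique optimizer is recovered at zero temperature. Kong et al. (2022) used an energy-based surrogate for stochastic programming.

**Margin-based analyses.** Aubin-Frankowski et al. (2024) bounded the smoothing bias of perturbed linear oracles under density or moment conditions. Rastegar (2026) proved $\Gamma$-convergence of the risk of softmax mixtures of experts, using a uniform comparison under a margin condition on a compact parameter space. The theorem considered here assumes none of these conditions.

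**Classical tools.** Concentration of a finite Gibbs distribution at low temperature is well known. Taking a limit sample by sample and applying dominated convergence is the textbook way to show that an expectation is continuous in a parameter (Folland, 1999, Theorem 2.27; see also Newey & McFadden, 1994, Lemma 2.4). Passing to the limit in the inequality that defines a minimizer is also standard (Rockafellar & Wets, 1998, Chapter 7). We claim none of these ideas as new.

The closest work is Appendix B.3 of Ma et al. (2024), which contains the only earlier proof of the theorem that we know. We keep its intermediate target, the limit (4) below, and it too uses bounded convergence. Section 4.2 of that paper also notes the samplewise limit for a fixed parameter. Our simplification is to take that limit directly with a moving parameter, which makes the margin construction unnecessary.

## 3. Background

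This section restates the setting of Ma et al. (2024) in shorter notation. Assumptions 3.1–3.4 are their Assumptions 4.7, 4.8, 4.10, and 4.11.

### 3.1. Decision-Focused Learning with Mixed-Integer Decisions

A covariate $z\in\mathcal Z$ and an uncertain quantity $y$ have joint distribution $\mathbb P$. A model with parameter $\phi\in\Phi$ outputs $M_\phi(z)$. The decision-maker minimizes a real-valued objective $f(x,M_\phi(z))$ over a nonempty set $\mathcal X$ and then incurs the loss $l(x,y)$. In a DRO layer, $M_\phi(z)$ specifies an ambiguity set and $f$ is the worst-case expected cost over it. Functions of $(z,y)$ are taken to be measurable throughout.

**Assumption 3.1.** The feasible set is $\mathcal X=\overline{\mathcal X}\cap(\{0,1\}^{n_1}\times\mathbb R^{n_2})$, with $\overline{\mathcal X}$ second-order cone representable.

Write $x=(d,x_c)$, where $d$ is the binary part. Let $\mathcal X_d$ be the set of feasible binary parts, and let $\mathcal X_c(d)=\{x_c:(d,x_c)\in\mathcal X\}$. We use Assumption 3.1 only through the finiteness of $\mathcal X_d$.

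**Assumption 3.2.** (i) For every $\phi\in\Phi$, $z\in\mathcal Z$, and $d\in\mathcal X_d$, the function $f((d,\cdot),M_\phi(z))$ has a unique minimizer $x_c^*(d,\phi,z)$ on $\mathcal X_c(d)$. Denote the resulting objective value and loss by

$$
\begin{aligned}
F_d(\phi,z)&=f\big((d,x_c^*(d,\phi,z)),M_\phi(z)\big),\\
L_d(\phi,z,y)&=l\big((d,x_c^*(d,\phi,z)),y\big).
\end{aligned}
$$

(ii) For each $\phi\in\Phi$, the map $d\mapsto F_d(\phi,z)$ has a unique minimizer $d^*(\phi,z)$ for almost every $z$. The exceptional null set may depend on $\phi$.

The learning problem is to minimize the value function

$$
\mathcal R(\phi)=\mathbb E\big[L_{d^*(\phi,z)}(\phi,z,y)\big].\tag{1}
$$

### 3.2. Energy-Based Surrogate Value Function

For $\lambda>0$, the binary decision $d$ is given probability

$$
p_d(\phi,z,\lambda)=\frac{\exp(-F_d(\phi,z)/\lambda)}{\sum_{d'\in\mathcal X_d}\exp(-F_{d'}(\phi,z)/\lambda)}.\tag{2}
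$$

The surrogate loss and surrogate value function are

$$
r_\lambda(\phi,z,y)=\sum_{d\in\mathcal X_d}p_d(\phi,z,\lambda)\,L_d(\phi,z,y),
\qquad
\mathcal R_\lambda(\phi)=\mathbb E\big[r_\lambda(\phi,z,y)\big].\tag{3}
$$

**Assumption 3.3.** The loss $l$ is bounded and is continuous in $x_c$. For every $d$ and $z$, the map $(x_c,\phi)\mapsto f((d,x_c),M_\phi(z))$ is continuous.

**Assumption 3.4.** For every $d$ and $z$, the map $\phi\mapsto x_c^*(d,\phi,z)$ is continuous.

Continuity of $f$ in Assumption 3.3 is joint continuity, as in the original proof. Appendix A.2 shows that the theorem requires this reading.

**Definition 3.5.** Functions $G_n:\Phi\to\mathbb R$ *epi-converge* to $G$ if, at every $\phi\in\Phi$,

- (a) $\liminf_n G_n(\phi_n)\ge G(\phi)$ for every sequence $\phi_n\to\phi$ in $\Phi$, and
- (b) $\limsup_n G_n(\phi_n)\le G(\phi)$ for some sequence $\phi_n\to\phi$ in $\Phi$.

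## 4. Convergence of the Surrogate Value Function

### 4.1. Samplewise Convergence

Both assertions of the theorem follow from the limit

$$
\mathcal R_{\lambda_n}(\phi_n)\to\mathcal R(\phi)
\quad\text{whenever }0<\lambda_n\to0\text{ and }\phi_n\to\phi\text{ in }\Phi.\tag{4}
$$

To obtain it, we fix a sample and compare each binary decision with the one that is optimal at the limit parameter $\phi$. Each decision contributes to the error its probability times a loss difference. For the optimal decision the loss difference tends to zero, and for every other decision the probability does.

**Theorem 4.1** (Ma et al., 2024, Theorem 4.13). *Let Assumptions 3.1–3.4 hold, and let $\lambda_n\searrow0$ be positive.*

*(i) The functions $\mathcal R_{\lambda_n}$ epi-converge to $\mathcal R$.*

*(ii) Suppose that $\phi_k\in\arg\min_\Phi\mathcal R_{\lambda_{n_k}}$ along a subsequence $(n_k)$ and that $\phi_k\to\phi^*\in\Phi$. Then*

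$$
\phi^*\in\arg\min_\Phi\mathcal R
\qquad\text{and}\qquad
\lim_{k\to\infty}\inf_\Phi\mathcal R_{\lambda_{n_k}}=\inf_\Phi\mathcal R.
$$

*Proof.* See Appendix B.1.

### 4.2. Comparison with the Original Proof

The original proof is organized around sets $Y(\phi,N)$. Such a set contains the covariates for which $d^*(\phi,z)$ beats every competitor by at least $1/N$ at every parameter within distance $1/N$ of $\phi$. Table 1 lists the steps of that proof and what becomes of them.

*Table 1. Steps of the two proofs.*

| Ma et al. (2024), Appendix B.3 | This paper |
|---|---|
| Show that $F_d$ is continuous in $\phi$ | Kept |
| Extend the optimality gap to a ball of parameters | Not needed |
| Define $Y(\phi,N)$ and show that these sets increase to a set of full measure | Not needed |
| Choose $N$ from a tolerance $\epsilon$ and the loss bound | Not needed |
| Split the expected error into three terms | Not needed |
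| Bound the optimal decision's probability uniformly on $Y(\phi,N)$ | One inequality at a fixed sample |
| Apply bounded convergence on $Y(\phi,N)$ | Applied on the whole space |
| Let $\epsilon\to0$ | Not needed |
| Quote Proposition 4.6 of Bonnans & Shapiro (2000) for (ii) | Proved in one line |

The omitted steps serve to obtain a margin and a radius that do not depend on $z$. Dominated convergence allows the speed of convergence to depend on $z$ arbitrarily, so nothing has to replace them.

## 5. Application: Unbounded Losses and Tied Decisions

The proof needs the loss bound only to dominate the integrand. It needs uniqueness of the binary decision only to identify the limiting loss. Both hypotheses can therefore be weakened.

**Theorem 5.1.** *The limit (4) and Theorem 4.1 remain valid after either or both of the following changes.*

*(i) Boundedness of $l$ is replaced by a local envelope: each $\phi\in\Phi$ has a neighborhood $U$ in $\Phi$ and an integrable function $B$ such that $|L_d(\psi,z,y)|\le B(z,y)$ for all $\psi\in U$ and all $d,z,y$.*

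*(ii) Assumption 3.2(ii) is replaced by the condition that, for each $\phi$ and almost every $(z,y)$, all minimizers of $d\mapsto F_d(\phi,z)$ have the same loss $L_d(\phi,z,y)$. This common value is used in (1).*

*Proof.* See Appendix B.2.

For example, in the portfolio problems of Ma et al. (2024, Section 6.2), the loss is $-y^\top w$, where the portfolio weights $w$ are nonnegative and sum to one. This loss need not be bounded when the returns are unbounded. However, $|y^\top w|\le\|y\|_\infty$, so the envelope condition holds whenever the returns are integrable.

## 6. Discussion of Limitations

Like the original theorem, our results give no rate of convergence. They also do not assert that surrogate minimizers exist or have a convergent subsequence. The uniqueness and continuity hypotheses must still be checked in each application, including the portfolio example. The conic reformulation and the gradient formulas of Ma et al. (2024) are separate results, which we neither use nor reprove.

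## 7. Conclusion

We proved the convergence theorem for energy-based DRO layers by taking a termwise limit in a finite sum and integrating once. The argument removes the margin construction from the original proof and also covers integrably dominated losses and ties of equal loss.

## References

Aubin-Frankowski, P.-C., De Castro, Y., Parmentier, A., and Rudi, A. Generalization bounds of surrogate policies for combinatorial optimization problems. arXiv:2407.17200, 2024.

Berthet, Q., Blondel, M., Teboul, O., Cuturi, M., Vert, J.-P., and Bach, F. Learning with differentiable perturbed optimizers. In *Advances in Neural Information Processing Systems*, 2020.

Bonnans, J. F. and Shapiro, A. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

Elmachtoub, A. N. and Grigas, P. Smart "predict, then optimize". *Management Science*, 68(1):9–26, 2022.

Folland, G. B. *Real Analysis: Modern Techniques and Their Applications*. Wiley, second edition, 1999.

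Kong, L., Cui, J., Zhuang, Y., Feng, R., Prakash, B. A., and Zhang, C. End-to-end stochastic optimization with energy-based model. In *Advances in Neural Information Processing Systems*, 2022.

Ma, X., Ning, C., and Du, W. Differentiable distributionally robust optimization layers. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235, 2024. arXiv:2406.16571.

Newey, W. K. and McFadden, D. Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume 4. Elsevier, 1994.

Rastegar, R. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.

Rockafellar, R. T. and Wets, R. J-B. *Variational Analysis*. Springer, 1998.

## A. Supplementary Background Material

### A.1. Dominated Convergence Theorem

(Folland, 1999, Theorem 2.24.) Let $g_n$ and $g$ be real random variables with $g_n\to g$ almost surely. If there is an integrable $B$ with $|g_n|\le B$ almost surely for every $n$, then $g$ is integrable and $\mathbb E[g_n]\to\mathbb E[g]$.

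### A.2. Discussion of Assumption 3.3

Ma et al. (2024) require $f$ to be continuous in $x_c$ and $\phi$. Their proof uses this jointly, when it composes $f$ with $x_c^*$. The following example, which is not needed for our proofs, shows that separate continuity would not suffice.

Take $\Phi=[0,1]$, $\mathcal X=\{0,1\}\times[0,1]$, $M_\phi(z)=\phi$, and $l((d,t),y)=d$. With the convention $0/0=0$, set

$$
f((0,t),\phi)=(t-\phi)^2-\frac{2t\phi}{t^2+\phi^2},
\qquad
f((1,t),\phi)=t^2-\frac12.
$$

Both functions are separately continuous. Their unique minimizers are $t=\phi$ and $t=0$, respectively, and these are continuous in $\phi$. We have $F_1\equiv-\tfrac12$, $F_0(0)=0$, and $F_0(\phi)=-1$ for $\phi>0$, so there are no ties. However,

$$
\mathcal R_{\lambda_n}(1/n)=\frac{1}{1+e^{1/(2\lambda_n)}}\to0<1=\mathcal R(0),
$$

which violates Definition 3.5(a).

## B. Proofs

### B.1. Proof of Theorem 4.1

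We first prove (4). Let $0<\lambda_n\to0$ and $\phi_n\to\phi$ in $\Phi$. Fix a sample $(z,y)$ for which the minimizer $a=d^*(\phi,z)$ is unique, and omit $z$ and $y$ from the notation. By Assumptions 3.3 and 3.4, every $F_d$ and $L_d$ is a composition of continuous maps and hence continuous on $\Phi$. Since the probabilities sum to one,

$$
r_{\lambda_n}(\phi_n)-L_a(\phi)=\sum_{d\in\mathcal X_d}p_d(\phi_n,\lambda_n)\,\big[L_d(\phi_n)-L_a(\phi)\big].\tag{5}
$$

In each term of this finite sum, both factors are bounded and one tends to zero. For $d=a$, the bracket does. For $d\ne a$, keeping only the term $d'=a$ in the denominator of (2) gives

$$
0\le p_d(\phi_n,\lambda_n)\le\exp\left(-\frac{F_d(\phi_n)-F_a(\phi_n)}{\lambda_n}\right)\to0,\tag{6}
$$

because $F_d(\phi_n)-F_a(\phi_n)\to F_d(\phi)-F_a(\phi)>0$.

Thus $r_{\lambda_n}(\phi_n)\to L_a(\phi)$. By Assumption 3.2(ii), applied only at $\phi$, this holds for almost every sample. Since $|r_{\lambda_n}|\le\sup|l|$, dominated convergence gives (4).

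(i) The limit (4) implies condition (a) of Definition 3.5. With $\phi_n\equiv\phi$, it implies condition (b).

(ii) For any $\psi\in\Phi$, apply (4) with temperatures $\lambda_{n_k}$ to the sequence $\phi_k$ and to the constant sequence $\psi$:

$$
\mathcal R(\phi^*)=\lim_k\mathcal R_{\lambda_{n_k}}(\phi_k)\le\lim_k\mathcal R_{\lambda_{n_k}}(\psi)=\mathcal R(\psi).
$$

Hence $\phi^*$ minimizes $\mathcal R$, and the first equality reads $\inf_\Phi\mathcal R=\lim_k\inf_\Phi\mathcal R_{\lambda_{n_k}}$. $\square$

### B.2. Proof of Theorem 5.1

Each new condition is implied by the one it replaces, so we may make both changes. Let $0<\lambda_n\to0$ and $\phi_n\to\phi$. Fix a sample for which all minimizers of $d\mapsto F_d(\phi)$ have the same loss, and let $a$ be one of them.

Each bracket in (5) converges and is therefore bounded in $n$. If $d$ is a minimizer, the bracket tends to $L_d(\phi)-L_a(\phi)=0$. Otherwise (6) applies. Hence (5) tends to zero almost surely.

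For all large $n$ we have $\phi_n\in U$, and so $|r_{\lambda_n}(\phi_n)|\le B$. Dominated convergence gives (4). Steps (i) and (ii) of Appendix B.1 use only (4), so both assertions follow. $\square$
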